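\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}

\newcommand{\vcd}{\mathrm{VCD}}
\newcommand{\rtd}{\mathrm{RTD}}
\newcommand{\td}{\mathrm{TD}}
\newcommand{\ld}{\mathrm{Ldim}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\tc}{\mathrm{tc}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Logarithmic Upper Bound for the Number of Rounds\\ in Recursive Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive teaching removes the concepts of a class $\cC\subseteq\{0,1\}^n$ in rounds, starting with those that have small teaching sets. Hu, Wu, Li and Wang proved that teaching sets of size $O(d^2)$ eventually exhaust every finite class of VC dimension $d$, and this size is now known to be optimal. Their argument guarantees only one removal per round. We ask how many rounds are really needed.

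We prove that teaching sets of size $O(d^2)$ exhaust the class in $2^{O(d)}\log|\cC|$ rounds, and that teaching sets of size $O(d^2\log^6(2d))$ do so in $O(\log|\cC|)$ rounds. In both bounds, $\log|\cC|$ can be replaced by the Littlestone dimension. More generally, for every $T$, teaching sets of size $\widetilde O(d^2|\cC|^{1/T})$ suffice to finish in $T$ rounds. Each of the two factors is necessary on its own.
\end{abstract}

\section{Introduction}

The number of examples needed to learn a concept depends on who chooses them. For random examples it is governed by the VC dimension (VCD) \cite{VC71,BEHW89}. Against an adversary, the number of mistakes is governed by the Littlestone dimension \cite{L88}. For a helpful teacher, the classical measure is the teaching dimension \cite{GK95}, which counts the examples needed to rule out every concept but the target. It can be as large as $|\cC|-1$ for a class $\cC$ of VC dimension one.

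The recursive teaching model of Zilles et al.\ \cite{ZLHZ11} avoids this cost by arranging the class in layers. The easiest concepts form the first layer and are removed, the easiest of the remaining concepts form the second, and so on. The recursive teaching dimension (RTD) is the size of the largest teaching set used. One may think of a learner who prefers later layers to earlier ones \cite{GRSZ17}. The number of rounds is then the number of preference levels on which teacher and learner must agree beforehand.

The size of the teaching sets is well understood. Let $d=\vcd(\cC)$. Following Kuhlmann \cite{K99}, Moran et al.\ \cite{MSWY15} proved $\rtd(\cC)=O(d2^d\log\log|\cC|)$. Chen, Cheng and Tang \cite{CCT16} removed the dependence on $|\cC|$, and Hu, Wu, Li and Wang \cite{HWLW17} obtained $O(d^2)$. Three recent preprints \cite{BCIM26,CLW26,HS26} give a matching lower bound $\Omega(d^2)$. Better upper bounds hold when the Littlestone dimension is small \cite{HS26,ZRL26}.

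The number of rounds appears in the definition of RTD, but it does not seem to have been studied quantitatively. The bounds above are proved by finding one easy concept in every subclass, which allows as many as $|\cC|$ rounds. This can happen: for thresholds on a line, $\rtd=1$ and each round removes at most two concepts. For thresholds, one more example reduces the number of rounds to one. It is natural to ask whether a budget of examples depending only on $d$ always yields a short hierarchy.

We show that it does. With the optimal budget $O(d^2)$, the number of rounds is at most $2^{O(d)}$ times the Littlestone dimension, and hence at most $2^{O(d)}\log|\cC|$. A polylogarithmic increase of the budget replaces $2^{O(d)}$ by an absolute constant. We also obtain a trade-off over the whole range: $T$ rounds suffice with
\[
O\big(d^2\,|\cC|^{1/T}\log^6(2d|\cC|^{1/T})\big)
\]
examples. Classical teaching is the case $T=1$, and recursive teaching is the limit $T\to\infty$. For fixed $d$ and a large budget $k$, the largest possible number of rounds is asymptotically $\log_k|\cC|$, and it is attained by trees.

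Our first proof builds on the recursion over $(x,y)$-classes in \cite{HWLW17}. The other closest work is that of Zhou, Rong and Lin \cite{ZRL26}, who bound RTD by keeping a concept nearly consistent with a long sequence of adaptively chosen examples. They use merge-and-reduce summaries, whose size grows with the length of the sequence, so their budget grows with the Littlestone dimension. Our main task is to achieve the same effect with a budget independent of the length.

Section~\ref{sec:pre} fixes notation and recalls standard tools. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:disc} explains why the class need not shrink geometrically, and states what remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, $\cC\subseteq\{0,1\}^n$ has VC dimension $d\ge1$, and $\log$ has base two. We call the elements of $[n]$ points. For a class $\cB$, a concept $c$ and a set $S$ of points, write
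\[
\cB|_S=\{b|_S:b\in\cB\},\qquad \cB[c,S]=\{b\in\cB:b|_S=c|_S\}.
\]
For $c\in\cB$, let $\td(c;\cB)$ be the least size of a set $S$ with $\cB[c,S]=\{c\}$.

\begin{definition}[Number of Rounds]
The hierarchy of $\cC$ with budget $k$ is given by $\cC_0=\cC$ and
\[
\cC_{t+1}=\{c\in\cC_t:\td(c;\cC_t)>k\}.
\]
Let $T_k(\cC)$ be the least $t$ with $\cC_t=\emptyset$, or $\infty$ if there is none. Let $\rtd_T(\cC)$ be the least $k$ with $T_k(\cC)\le T$.
\end{definition}

Thus $\rtd_1(\cC)$ is the teaching dimension, and $\rtd(\cC)$ is the least $k$ with $T_k(\cC)<\infty$. Teaching sets remain valid in subclasses, so no other schedule with budget $k$ finishes sooner. We use the hierarchy through the following property:
\begin{equation}\label{eq:move}
\text{if $t\ge1$, $c\in\cC_t$ and $|S|\le k$, then $\cC_{t-1}[c,S]$ contains a concept other than $c$.}
\end{equation}

An example is a pair $(\xi,\beta)\in[n]\times\{0,1\}$. A \emph{sequence} is a finite sequence of examples, with repetitions allowed, and $\sigma\tau$ denotes concatenation. Let $\err(c,\sigma)$ be the number of entries of $\sigma$ that $c$ mislabels. If it is zero, $\sigma$ is \emph{consistent} with $c$. Let $\dis(b,c;\sigma)$ be the number of entries at whose points $b$ and $c$ differ.

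A \emph{predictor} is a map $A$ from sequences to $\{0,1\}^n$. A sequence \emph{fools} $A$ if each of its entries is mislabeled by the value of $A$ on the preceding entries. We need two facts about the Littlestone dimension $\ld(\cC)$.

\begin{theorem}[Littlestone \cite{L88}]\label{thm:soa}
We have $\ld(\cC)\le\log|\cC|$. There is a predictor $A$ such that every sequence that fools $A$ and is consistent with a concept of $\cC$ has length at most $\ld(\cC)$.
\end{theorem}

\begin{definition}[$(x,y)$-class \cite{HWLW17}]
A class $\cB$ is an $(x,y)$-class if $\big|\cB|_Z\big|\le y$ whenever $|Z|\le x$. We allow $y$ to be real.
\end{definition}

By the Sauer--Shelah lemma \cite{Sa72,Sh72}, $\cC$ is an $(x,(x+1)^d)$-class for all $x$, and an $(x,(ex/d)^d)$-class for $x\ge d$. Since $8e<(3/2)^8$, it is an $(8d,(3/2)^{8d})$-class.

\begin{theorem}[Approximations and Nets \cite{VC71,HW87,BEHW89}]\label{thm:nets}
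Let $\mathcal F$ be a family of sets of VC dimension at most $w$, where $w\ge1$. Let $P$ be a nonempty finite multiset of points, and let $0<\eps\le1/2$.
\begin{enumerate}
\item There is a multiset of $O(w\eps^{-2}\log(w/\eps))$ points in which every member of $\mathcal F$ has the same relative frequency as in $P$, up to an additive error $\eps$.
\item There is a set of $O(w\eps^{-1}\log(1/\eps))$ points that meets every member of $\mathcal F$ whose relative frequency in $P$ exceeds $\eps$.
\end{enumerate}
\end{theorem}

We use the two parts in combination.

\begin{lemma}\label{lem:sketch}
For $0<\eps\le1/10$ there are $a=O(d\eps^{-2}\log(d/\eps))$ and $\nu=O(\eps^{-1}\log(1/\eps))$ such that every sequence $P$ has a set $Z$ of at most $a$ points with the following property. If $c\in\cB\subseteq\cC$ and $\vcd(\cB|_Z)\le w$, where $w\ge0$, then there is a set $N$ with $|N|\le\nu w$ and
\[
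\dis(b,c;P)\le\eps|P|\qquad\text{for all }b\in\cB[c,N].
\]
\end{lemma}

\begin{proof}
For empty $P$ take $Z=N=\emptyset$. Otherwise, consider the sets on which two concepts of $\cC$ differ. They have at most $(ex/d)^{2d}$ traces on $x\ge d$ points, so their VC dimension is $O(d)$. Apply part 1 of Theorem~\ref{thm:nets} to them with error $\eps/2$. This gives a multiset $P'$, whose support we call $Z$. If $w=0$, all concepts of $\cB$ agree on $Z$, and $N=\emptyset$ works. If $w\ge1$, apply part 2 with $\eps/2$ to $P'$ and the sets $\{\xi\in Z:b(\xi)\ne c(\xi)\}$, $b\in\cB$.
\end{proof}

For a given $\eps$, we fix one such $Z$ for each $P$ and call it the \emph{sketch} of $P$. We call $N$ a \emph{net for $P$ at $c$ in $\cB$}.

\section{Main Results}\label{sec:main}

We prove two upper bounds. The first uses a budget of optimal order.

\begin{theorem}\label{thm:one}
There is an absolute constant $\kappa$ such that, for every $k\ge\kappa d^2$,
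\[
T_k(\cC)\le1+10^{8d}\,\ld(\cC)\le1+10^{8d}\log|\cC|.
\]
\end{theorem}

The second uses a slightly larger budget and removes $d$ from the number of rounds.

\begin{theorem}\label{thm:two}
There is an absolute constant $\kappa$ such that the following hold.
\begin{enumerate}
\item If $k\ge\kappa d^2\log^6(2d)$, then $T_k(\cC)\le1+10\,\ld(\cC)$.
\item If $q\ge2$ and $k\ge\kappa qd^2\log^6(qd)$, then $T_k(\cC)\le1+\log_q|\cC|$.
\end{enumerate}
\end{theorem}

Here is the idea of both proofs. Suppose $\cC_t\ne\emptyset$. By \eqref{eq:move} we can walk through the class for $t$ steps, changing the concept at each step while preserving any $k$ labels we choose. Each change supplies an example on which a given predictor errs. If the last concept of the walk still agrees with most of these examples, Theorem~\ref{thm:soa} bounds $t$.

The difficulty is that each step may spoil some earlier examples. A net limits the loss in one step, but the losses add up whenever the net is replaced. We therefore shorten the set that protects old examples only when this can be done without any loss. The concepts at which it cannot be done form a simpler class, and inside that class we recurse. As a result, the number of lossy steps that an example goes through does not depend on the length of the walk.

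We begin with a lemma that turns approximate consistency into exact consistency. It is the standard weighted-majority method for making a predictor tolerate noise \cite{LW94,AL99}.

\begin{lemma}\label{lem:clean}
For every predictor $A$ there is a predictor $A^+$ with the following property. If $\sigma$ fools $A^+$ and $\err(c,\sigma)\le|\sigma|/10$, then some sequence of length at least $|\sigma|/10$ is consistent with $c$ and fools $A$.
\end{lemma}

\begin{proof}
The predictor $A^+$ keeps a weighted list of sequences $\pi$, and predicts the weighted majority of the vectors $A(\pi)$. The list starts with the empty sequence, of weight one. On receiving $(\xi,\beta)$, it replaces each $\pi$ with $A(\pi)(\xi)\ne\beta$ by the two sequences $\pi$ and $\pi(\xi,\beta)$, each with a quarter of the weight. Every sequence in the list fools $A$.

If $\sigma$ fools $A^+$, then at each step at least half of the weight is halved. The final total is thus at most $(3/4)^{|\sigma|}$. At each replacement, follow the longer sequence if the example is consistent with $c$, and the shorter one otherwise. This leads to a sequence $\pi$ consistent with $c$, of weight at least $4^{-|\pi|-\err(c,\sigma)}$. Since $(4/3)^5>4$, we get $|\pi|+\err(c,\sigma)\ge|\sigma|/5$.
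\end{proof}

The next lemma identifies the simpler class. It adapts the double counting of \cite[Lemma 7]{HWLW17}. There the restriction is chosen to be smallest. Here it is arbitrary, and we delete the concepts at which its description can be shortened.

\begin{lemma}\label{lem:irr}
Let $\cB$ be an $(x+1,(3/2)^{x+1})$-class, let $b\in\cB$, and let $|Y|\le K$. Call $c\in\cB[b,Y]$ \emph{reducible} if $\cB[c,Y']\subseteq\cB[b,Y]$ for some $Y'$ with $|Y'|\le K/2+x$. Then the irreducible concepts of $\cB[b,Y]$ form an $(x,(3/2)^x)$-class.
\end{lemma}

\begin{proof}
Let $|Z|\le x$, and let $\Pi$ be the set of patterns of irreducible concepts on $Z$. We may assume $\Pi\ne\emptyset$. For $\pi\in\Pi$, let $Y_\pi$ consist of the points of $Y$ at which some concept of $\cB$ with pattern $\pi$ differs from $b$. If an irreducible $c$ has pattern $\pi$, then $\cB[c,Z\cup Y_\pi]\subseteq\cB[b,Y]$. Hence $|Y_\pi|>K/2\ge|Y|/2$.

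So some $\xi\in Y$ lies in $Y_\pi$ for more than half of the patterns $\pi$. Every $\pi\in\Pi$ extends to $Z\cup\{\xi\}$ with the label $b(\xi)$, and more than half of them also extend with the opposite label. Therefore $\frac32|\Pi|\le(3/2)^{x+1}$.
\end{proof}

We can now set up the recursion. Fix the hierarchy $(\cC_t)$ for some budget $k$. Say that a set $I$ \emph{isolates $c$ in $\cB$ at stage $t$} if $c\in\cB\cap\cC_t$ and either $t=0$ or $\cB[c,I]\cap\cC_{t-1}=\{c\}$. By Lemma~\ref{lem:sketch} with $\eps=1/10$, there is an integer $\nu_0=O(d)$ such that every sequence has a net of size at most $\nu_0$ at every concept in $\cC$. Put $K=2(8d+\nu_0+1)$.

\begin{lemma}\label{lem:rec}
Let $1\le x\le8d$, let $\cB\subseteq\cC$ be an $(x,(3/2)^x)$-class with $\cB\cap\cC_t\ne\emptyset$, and let $A$ be a predictor. Then there are a stage $t'\le t$ and a concept $c$ such that
\begin{enumerate}
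\item a set of at most $2K(x-1)$ points isolates $c$ in $\cB$ at stage $t'$;
\item some sequence of length at least $10^{1-x}(t-t')$ is consistent with $c$ and fools $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x=1$ the class $\cB$ is a singleton, and we take $t'=t$. Assume the statement for some $x<8d$. Let $\cB$ be an $(x+1,(3/2)^{x+1})$-class, and put $\delta=10^{1-x}$. Call a tuple $(s,b,Y,\sigma)$ \emph{admissible} if
\begin{itemize}
\item $0\le s\le t$, $b\in\cB\cap\cC_s$ and $|Y|\le K$;
\item $\sigma$ fools $A^+$ and $|\sigma|\ge\delta(t-s)$;
\item every concept of $\cB[b,Y]$ mislabels at most $|\sigma|/10$ entries of $\sigma$.
\end{itemize}
Such a tuple exists, with $s=t$ and with $Y$ and $\sigma$ empty. Choose one with $s$ smallest. Below, reducibility refers to this $b$ and $Y$.

We first find $t'\le s$, a concept $c\in\cB[b,Y]\cap\cC_{t'}$, a sequence $\tau$ consistent with $c$, and a set $I$ with $|I|\le K+2K(x-1)$, such that:
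\begin{itemize}
\item[(a)] $\sigma\tau$ fools $A^+$ and $|\tau|\ge\delta(s-t')$;
\item[(b)] if $t'\ge1$, every concept of $\cB[c,I]\cap\cC_{t'-1}$ other than $c$ is a reducible member of $\cB[b,Y]$.
\end{itemize}
If $b$ is reducible by a set $Y'$, then so is every concept of $\cB[b,Y']$. In this case take $t'=s$, $c=b$, $I=Y'$ and $\tau$ empty. If $b$ is irreducible, the class of irreducible concepts meets $\cC_s$. By Lemma~\ref{lem:irr} we may apply the induction hypothesis to this class, the stage $s$ and the predictor $\tau\mapsto A^+(\sigma\tau)$. It gives $t'$, $c$ and $\tau$, and we let $I$ be the isolating set together with $Y$.

Let $N$ be a net for $\tau$ at $c$ in $\cC$. Let $\xi_0$ be a point where $c$ differs from $A^+(\sigma\tau)$, or an arbitrary point if there is none. We claim that $I\cup N\cup\{\xi_0\}$ isolates $c$ in $\cB$ at stage $t'$.

Suppose not. Then $t'\ge1$, and some $c'\ne c$ in $\cB\cap\cC_{t'-1}$ agrees with $c$ on this set. By (b), $c'$ is reducible by a set $Y'$. By the choice of $\xi_0$, the concept $c'$ differs from $A^+(\sigma\tau)$ at some point $\xi$. Consider the tuple
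\[
\big(t'-1,\ c',\ Y'\cup N\cup\{\xi\},\ \sigma\tau(\xi,c'(\xi))\big).
\]
Its set has size at most $K/2+x+\nu_0+1\le K$. Its sequence fools $A^+$ and has length at least $\delta(t-t')+1\ge\delta(t-t'+1)$. A concept of $\cB$ that agrees with $c'$ on the set lies in $\cB[b,Y]$, agrees with $c$ on $N$, and labels the last example correctly. It therefore mislabels at most $|\sigma|/10+|\tau|/10$ entries. So the tuple is admissible, contrary to the minimality of $s$. This proves the claim.

The isolating set has size at most $K+2K(x-1)+\nu_0+1\le2Kx$. Also $\err(c,\sigma\tau)\le|\sigma\tau|/10$ and $|\sigma\tau|\ge\delta(t-t')$. Lemma~\ref{lem:clean} now gives a sequence of length at least $10^{-x}(t-t')$ that is consistent with $c$ and fools $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $k\ge16dK$, noting that $16dK=O(d^2)$, and suppose $\cC_t\ne\emptyset$. Apply Lemma~\ref{lem:rec} with $\cB=\cC$, $x=8d$ and the predictor of Theorem~\ref{thm:soa}. By \eqref{eq:move}, a set of at most $k$ points can isolate a concept in $\cC$ only at stage $0$. So $t'=0$, and $t\le10^{8d}\ld(\cC)$.
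\end{proof}

This proof loses a factor $10$ at each of its $8d$ levels. To avoid the loss, we need nets with error about $1/d$. In the worst case such a net has about $d^2$ points, and one net per level would cost about $d^3$. We show that the levels cannot all need large nets at the same time. The result is conveniently stated as a game.

An opponent holds a concept $c\in\cC$, and there is a sequence called the \emph{history}, initially empty. In each move the teacher \emph{freezes} a set of points. The opponent then replaces $c$ by any $c'\in\cC$ that agrees with $c$ on this set, and appends to the history any sequence consistent with $c'$. The teacher sees the concept and the history, and may freeze a different set in each move.

\begin{lemma}\label{lem:game}
Let $0<\eta\le1$. By freezing $O(\eta^{-1}d^2\log^6(2d/\eta))$ points per move, the teacher can ensure that the current concept $c$ and the history $\sigma$ always satisfy $\err(c,\sigma)\le\eta|\sigma|$.
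\end{lemma}

The sizes of the nets will be governed by a local VC dimension. Given an integer $\Lambda\ge1$, a concept $c\in\cB$ and a set $Z$ of points, define
\[
w(c;\cB,Z)=\min_{|S|\le\Lambda}\vcd\big(\cB[c,S]\big|_Z\big).
\]
This quantity does not decrease when $\cB$ is enlarged. Before proving Lemma~\ref{lem:game}, we bound its sum along a chain of classes.

\begin{lemma}\label{lem:chain}
Suppose $2^\Lambda>(\Lambda z+1)^d$. Let $\cC\supseteq\cA_0\supseteq\dots\supseteq\cA_r\ne\emptyset$, and let $Z_1,\dots,Z_r$ be sets of at most $z$ points. Let $w_1,\dots,w_r\ge0$ be integers such that $w(c;\cA_{i-1},Z_i)\ge w_i$ for all $i$ and all $c\in\cA_i$. Then $\sum_iw_i<\Lambda$.
\end{lemma}

\begin{proof}
Otherwise, decrease the $w_i$ until their sum is $\Lambda$. Let $Z$ be the union of the $Z_i$ with $w_i>0$. Then $|Z|\le\Lambda z$, so $\cC$ has fewer than $2^\Lambda$ patterns on $Z$. Put $s_i=\sum_{l>i}w_l$. For $i=r,\dots,0$ we construct $c_i\in\cA_i$ and a set $S_i$ with $|S_i|\le s_i$, such that $\cC[c_i,S_i]$ has fewer than $2^{\Lambda-s_i}$ patterns on $Z$.

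Start with any $c_r\in\cA_r$ and $S_r=\emptyset$. Given $c_i$ and $S_i$, the class $\cA_{i-1}[c_i,S_i]$ shatters a set $W\subseteq Z$ of size $w_i$. The $2^{w_i}$ labelings of $W$ partition the patterns of $\cC[c_i,S_i]$ on $Z$. Choose a labeling whose part is smallest, let $c_{i-1}\in\cA_{i-1}[c_i,S_i]$ realize it, and put $S_{i-1}=S_i\cup W$.

At the end, the nonempty class $\cC[c_0,S_0]$ has fewer than one pattern on $Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Write $\bits{w}=\lceil\log(w+1)\rceil$ for the number of binary digits of an integer $w\ge0$. Note that $\bits{w}=\bits{w'}$ implies $w\ge\lceil w'/2\rceil$. Put $h=\bits{d}$ and $L=\log(2d/\eta)$. For an integer $\Lambda$, let
\[
\eps=\frac{\eta}{5\Lambda(2h+2)^2},\qquad R=\frac\Lambda\eps,\qquad z=\Lambda(a+1),
\]
where $a$ and $\nu$ are given by Lemma~\ref{lem:sketch} for this $\eps$. Since $z$ is bounded by a fixed polynomial in $\Lambda$, $d$ and $1/\eta$, we can choose $\Lambda=O(dL)$ with $2^\Lambda>(\Lambda z+1)^d$.

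\medskip\noindent\emph{The levels.}
The teacher maintains levels $1,\dots,m$ and classes $\cC=\cB_0\supseteq\cB_1\supseteq\dots\supseteq\cB_m$, all containing the current concept. The history is cut into consecutive, possibly empty pieces $P_1\cdots P_m$, and we write $Q_j=P_{j+1}\cdots P_m$. Level $j$ has a decomposition $P_j=F_jE_j$ and a set $Y_j$ of at most $\Lambda$ points. The set $Y_j$ will protect $F_j$, and a net will protect $E_j$.

Let $Z_j$ be the union of $Y_j$, the sketch of $E_j$, and the sketches of $P_{i+1}\cdots P_j$ for $1\le i<j$. Then $|Z_j|\le z$ for $j\le\Lambda$. Let $\alpha(j)$ be the least $i\in[j]$ with $|P_{i+1}\cdots P_j|\le R|P_j|$. For $b\in\cB_{j-1}$, put
\[
u_j(b)=w(b;\cB_{j-1},Z_j),\qquad v_j(b)=w(b;\cB_{\alpha(j)-1},Z_j).
\]
To \emph{set} level $j$ at a concept $c\in\cB_{j-1}$, the teacher records
\begin{itemize}
\item the values $\bar u_j=u_j(c)$ and $\bar v_j=v_j(c)$, and sets $U_j,V_j$ of size at most $\Lambda$ attaining these minima;
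\item a net $N_j$ for $E_j$ at $c$ in $\cB_{j-1}[c,U_j]$, with $|N_j|\le\nu\bar u_j$;
\item the class $\cB_j=\{b\in\cB_{j-1}:\bits{u_j(b)}=\bits{\bar u_j},\ \bits{v_j(b)}=\bits{\bar v_j}\}$.
\end{itemize}
Between moves we will have $\bar u_j\ge1$ for $j<m$, and $\bar u_m=0$. Initially there is one level, with $P_1$ and $Y_1$ empty, set at the initial concept.

\medskip\noindent\emph{The strategy.}
The teacher freezes all the sets $Y_j,U_j,V_j,N_j$, and one more set $G$ defined below. Suppose the opponent moves from $c$ to $c'$. Let $j$ be the least index with $c'\notin\cB_j$, or $j=m$ if there is none. Let $Q$ be $Q_j$ followed by the new examples. The levels before $j$ stay as they are, and those after $j$ are discarded.
\begin{itemize}
\item If $u_j(c')=0$, the teacher \emph{commits} level $j$. She replaces $Y_j$ by a set attaining the minimum in $u_j(c')$, replaces $F_j$ by $F_jE_j$, and replaces $E_j$ by $Q$. She then sets level $j$ at $c'$, using the new $Z_j$ and $\alpha(j)$.
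\item If $u_j(c')\ge1$, she \emph{adjusts} level $j$. She keeps $F_j,E_j,Y_j$ and sets the level again at $c'$. She then creates level $j+1$, with $E_{j+1}=Q$ and with $F_{j+1},Y_{j+1}$ empty, and sets it at $c'$.
\end{itemize}
Finally, while the last level has $\bar u\ge1$, she appends a level with $F,E,Y$ empty and sets it at $c'$.

By Lemma~\ref{lem:chain}, levels $1,\dots,\Lambda$ cannot all have $\bar u_j\ge1$. So the update terminates, and always $m\le\Lambda$. The same lemma with $w_j=\lceil\bar u_j/2\rceil$ gives
\begin{equation}\label{eq:usum}
\sum_j|N_j|\le\nu\sum_j\bar u_j\le2\Lambda\nu.
\end{equation}
The sets $U_j$ and $V_j$ have been frozen since level $j$ was last set. Hence $u_j(c')\le\bar u_j$ and $v_j(c')\le\bar v_j$ before the update. In an adjustment we therefore have $j<m$ and $c'\notin\cB_j$, so $\bits{\bar u_j}+\bits{\bar v_j}$ strictly decreases. It follows that
\begin{equation}\label{eq:adjust}
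\text{a level is adjusted at most $2h$ times before it is next committed or discarded.}
\end{equation}

\medskip\noindent\emph{The set $G$.}
Let $g=\lceil\log(2R^2)\rceil$. We construct $G$ with $|G|\le4g\Lambda\nu$ such that, for every $i\in[m]$,
\begin{equation}\label{eq:guard}
\dis(b,c;Q_i)\le4\eps|Q_i|\qquad\text{for all }b\in\cB_{i-1}[c,\,G\cup V_1\cup\dots\cup V_m].
\end{equation}
Call an integer $s$ a \emph{scale} if $2^s\le|Q_i|<2^{s+1}$ for some $i\in[m]$, and let $i_s$ be the least such $i$. Let $j_s$ be the largest $j$ with $|P_j|\ge|Q_{i_s}|/R$. As $Q_{i_s}$ has fewer than $\Lambda$ pieces, this index exists, and
\[
\alpha(j_s)\le i_s<j_s,\qquad |Q_{j_s}|\le\eps|Q_{i_s}|.
\]
The sketch of $P_{i_s+1}\cdots P_{j_s}$ is contained in $Z_{j_s}$. So this sequence has a net of size at most $\nu\bar v_{j_s}$ at $c$ in $\cB_{\alpha(j_s)-1}[c,V_{j_s}]$. Let $G$ be the union of these nets over all scales.

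Inequality \eqref{eq:guard} is trivial if $Q_i$ is empty. Otherwise let $s$ be its scale. Then $i\ge i_s\ge\alpha(j_s)$, so the net of scale $s$ applies to $b$. This gives
\[
\dis(b,c;Q_i)\le\dis(b,c;Q_{i_s})\le2\eps|Q_{i_s}|\le4\eps|Q_i|.
\]

To bound $|G|$, observe that
\[
|Q_{\alpha(j_s)}|\le R|P_{j_s}|+|Q_{j_s}|\le R|Q_{i_s}|<R2^{s+1}.
\]
If $s'\ge s+g$ is another scale, then $|P_{j_{s'}}|\ge2^{s'}/R\ge R2^{s+1}$. So $P_{j_{s'}}$ is not a piece of $Q_{\alpha(j_s)}$, which means $j_{s'}\le\alpha(j_s)$.

List the scales in increasing order, and split them into $2g$ groups by their position modulo $2g$. Let $s<s''$ be consecutive in a group, and let $s'$ be halfway between them in the list. Then
\[
j_{s''}\le\alpha(j_{s'})<j_{s'}\le\alpha(j_s),\qquad\text{so}\qquad\cB_{\alpha(j_s)-1}\subseteq\cB_{j_{s''}}.
\]
Consider the chain that starts with $\cC$ and continues with the classes $\cB_{j_s}$ of one group, in decreasing order of $s$. The class $\cA$ preceding $\cB_{j_s}$ contains $\cB_{\alpha(j_s)-1}$. Hence $w(b;\cA,Z_{j_s})\ge v_{j_s}(b)\ge\lceil\bar v_{j_s}/2\rceil$ for all $b\in\cB_{j_s}$. By Lemma~\ref{lem:chain}, the numbers $\bar v_{j_s}$ sum to at most $2\Lambda$ in each group. Thus $|G|\le4g\Lambda\nu$.

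We have $1/\eps=O(dL^3/\eta)$, $\nu=O(dL^4/\eta)$ and $g=O(L)$. With \eqref{eq:usum}, the number of frozen points is at most
\[
3\Lambda^2+(4g+2)\Lambda\nu=O(d^2L^6/\eta).
\]

\medskip\noindent\emph{The errors.}
Say that a move which commits or adjusts level $j$ \emph{touches} the entries of the old $E_j$ and of $Q$. For a part $P$ of the history, let $\tc(P)$ be the total number of touches its entries have received. We show by induction on the moves that, at every level $j$,
\begin{align}
\err(b,F_j)&\le5\eps\,\tc(F_j)&&\text{for all }b\in\cB_{j-1}[c,Y_j],\label{eq:F}\\
\err(b,E_j)&\le5\eps\,\tc(E_j)&&\text{for all }b\in\cB_{j-1}[c,U_j\cup N_j].\label{eq:E}
\end{align}
Note that $b=c$ is allowed in all of these inequalities.

Consider a move that commits or adjusts level $j$. At earlier levels the statements do not change, since their sets were frozen. With the old touch counts, $c'$ satisfies \eqref{eq:E} at level $j$. By \eqref{eq:guard} and the bounds for $c$ at the later levels, also
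\[
\err(c',Q)\le5\eps\,\tc(Q)+4\eps|Q|.
\]
After the update, $Q$ is the part $E$ of some level. Its net allows at most $\eps|Q|$ further errors, while $\tc(Q)$ grows by $|Q|$. So \eqref{eq:E} holds for $Q$.

In an adjustment, \eqref{eq:F} is unchanged. The new net for $E_j$ allows at most $\eps|E_j|$ more errors than $c'$ makes, and the new touches cover them. In a commit, let $b\in\cB_{j-1}$ agree with $c'$ on the new $Y_j$. Since $u_j(c')$ was zero, $b$ agrees with $c'$ on the whole old $Z_j$. This set contains the old $Y_j$, so $b$ satisfies the old inequality \eqref{eq:F}. It also contains the sketch of the old $E_j$. By Lemma~\ref{lem:sketch} with $w=0$, the concept $b$ makes at most $\eps|E_j|$ more errors there than $c'$ does, and again the new touches cover them. So \eqref{eq:F} holds for the new $F_j$. All other new parts are empty, and the induction is complete.

It remains to count the touches of one entry. The level of an entry never increases. While it stays at level $l$, level $l-1$ (if there is one) is neither committed nor discarded, since either event would move the entry to a smaller level. By \eqref{eq:adjust}, level $l-1$ is adjusted at most $2h$ times during this stay. The arrival at level $l$, and each such adjustment, touches the entry and places it in $E_l$. After each of these events, it is touched by at most $2h$ adjustments and one commit of level $l$, because the commit places it in $F_l$. No other move touches it and leaves it at level $l$.

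So an entry is touched at most $(2h+2)^2$ times per level, and at most $\Lambda(2h+2)^2$ times in all. Summing \eqref{eq:F} and \eqref{eq:E} with $b=c$ gives
\[
\err(c,\sigma)\le5\eps\Lambda(2h+2)^2|\sigma|=\eta|\sigma|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose $\cC_t\ne\emptyset$. In both parts we start the game at a concept of $\cC_t$ and play the opponent for $t$ moves against the strategy of Lemma~\ref{lem:game}. At a concept $c\in\cC_s$ with $s\ge1$, we use \eqref{eq:move} to choose $c'\ne c$ in $\cC_{s-1}$ that agrees with $c$ on the frozen set and on a few extra points. For large enough $\kappa$, these points fit in the budget.

For part 1, take $\eta=1/10$, and let $A$ be the predictor of Theorem~\ref{thm:soa}. Let $\sigma$ be the current history. If $c\ne A^+(\sigma)$, use one extra point at which they differ. In either case $c'\ne A^+(\sigma)$, and we append one example of $c'$ that $A^+(\sigma)$ mislabels. The final history has length $t$ and fools $A^+$, and the final concept mislabels at most $t/10$ of its entries. Lemma~\ref{lem:clean} gives $t/10\le\ld(\cC)$.

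For part 2, put $p=1/(4q)$ and $\eta=p/4$. Give each $b\in\cC$ the weight $2^{\eta|\sigma|-\err(b,\sigma)}$, and let $\Phi(\sigma)$ be the total weight. Initially $\Phi=|\cC|$. By Lemma~\ref{lem:game} the current concept always has weight at least one. It suffices to divide $\Phi$ by at least $q$ in every move, for then $q^t\le|\cC|$.

Before the move, we build a sequence $\tau$ consistent with $c$, computing weights with respect to $\sigma\tau$. Let $M=\lceil(4/p)\ln q\rceil=O(q\log q)$. While $|\tau|<M$ and there is a point $\xi$ at which the concepts that differ from $c$ carry at least a $p$ fraction of the weight, append $(\xi,c(\xi))$ to $\tau$. Each such step multiplies $\Phi$ by at most $2^\eta(1-p/2)\le e^{-p/4}$. We use the points of $\tau$ as the extra points, so $\tau$ is also consistent with $c'$.

If $|\tau|=M$, we append $\tau$ to the history, and $\Phi$ is divided by at least $q$. Otherwise choose $\xi$ with $c'(\xi)\ne c(\xi)$. After $\tau$, the concepts that agree with $c'$ at $\xi$ carry less than a $p$ fraction of the weight. We append $\tau$, followed by $r=\lceil\log(1/p)\rceil$ copies of $(\xi,c'(\xi))$. Since $\eta r\le1$, this multiplies $\Phi$ by at most $2^{\eta r}(p+2^{-r})\le4p=1/q$.
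\end{proof}

We conclude with the trade-off between examples and rounds, together with a lower bound.

\begin{theorem}\label{thm:trade}
For every $\cC\subseteq\{0,1\}^n$ with $\vcd(\cC)=d\ge1$ and every $T\ge1$,
\[
\rtd_T(\cC)=O\big(d^2\,|\cC|^{1/T}\log^6(2d|\cC|^{1/T})\big).
\]
Conversely, for all integers $k,T\ge1$ there is a class $\cC$ with $\vcd(\cC)=1$, $\ld(\cC)\le T$ and $|\cC|\le2(k+1)^T$, such that $T_k(\cC)>T$. In particular, this class has $\rtd_T(\cC)\ge(|\cC|/2)^{1/T}$.
\end{theorem}

\begin{proof}
Apply part 2 of Theorem~\ref{thm:two} with $q=2|\cC|^{1/T}$. Then $\log_q|\cC|<T$, so $T_k(\cC)\le T$.

For the converse, take the complete $(k+1)$-ary tree of depth $T$. The points are its vertices other than the root. Each vertex gives one concept, the set of points on its path from the root. No pair is shattered: a concept containing a vertex contains its non-root ancestors, and no concept contains two incomparable vertices. Every concept has at most $T$ positive points, so $\ld(\cC)\le T$. A vertex differs from its $k+1$ children at $k+1$ distinct single points, and cannot be removed while they are all present. By induction, every vertex of height at least $t$ belongs to $\cC_t$. So the root belongs to $\cC_T$.
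\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

For fixed $d$ and fixed $k\ge\kappa d^2$, Theorems~\ref{thm:one} and~\ref{thm:trade} show that the worst-case number of rounds is $\Theta(\log|\cC|)$. Theorem~\ref{thm:two} also determines the leading constant for large budgets. It allows $q=k^{1-o(1)}$, so the worst case is $(1+o(1))\log_k|\cC|$ when first $|\cC|$ and then $k$ tend to infinity. On the other hand, if $k$ is a sufficiently small multiple of $d^2$ and $d$ is large, the process may never remove a concept \cite{BCIM26,CLW26,HS26}. Thus a constant factor in the budget takes the worst case from infinitely many rounds to logarithmically many.

A logarithmic bound suggests that a constant fraction of the class disappears every few rounds. This is false, as one sees from points and lines, which were used for average teaching dimension in \cite{KLRS96}. Fix $k\ge1$, take a large prime $p$, and let $t=\lfloor\log_{k+1}\sqrt p\rfloor$. Consider the singletons of $\mathbb F_p^2$, together with all sets $\ell\cup c$. Here $\ell$ is a line with slope in $\{0,\dots,k\}$, and $c$ belongs to the tree class of depth $t$ on a disjoint domain. This class has VC dimension at most $3$. The lines, which correspond to $c=\emptyset$, survive $t$ rounds by the argument in Theorem~\ref{thm:trade}. A singleton differs from the $k+1$ lines through it on pairwise disjoint sets, so it survives as well. There are $p^2$ singletons and $O_k(p^{3/2})$ other concepts. Hence, after about $\frac14\log_{k+1}|\cC|$ rounds, only $O_k(|\cC|^{3/4})$ concepts have been removed.

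Two questions about the dependence on $d$ remain. First, we do not know whether $O(d^2)$ examples and $O(\log|\cC|)$ rounds can be achieved together with absolute constants. Theorem~\ref{thm:one} misses this by a factor $2^{O(d)}$ in the rounds, and Theorem~\ref{thm:two} by a factor $\log^6(2d)$ in the examples. Second, the lower bounds $d^2$ and $|\cC|^{1/T}$ come from different classes, and we have not shown that their product is necessary. Doing so would seem to require a tree that carries a quadratic lower bound at every branching, without increasing the VC dimension.

\end{document}
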